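\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Necessary Optimality Conditions for Continuous-Time Problems under a Full Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the first and second order optimality conditions of Monte and de Oliveira for continuous-time problems with equality and inequality constraints. It uses one application of the contraction principle and Taylor's formula. The second order condition is obtained pointwise and on the whole critical cone.
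\end{abstract}

\section{Introduction}

The subject of this paper is the continuous-time program
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{maximize} & P(z)=\displaystyle\int_{0}^{T}\phi(z(t),t)\,dt \\
\mbox{subject to} & h(z(t),t)=0,\quad g(z(t),t)\geq 0 \quad \mbox{a.e. } t\in [0,T],\\
& z\in L_{\infty}([0,T];\R^{n}),
\end{array}
\end{equation}
whose data $\phi$, $h$ and $g$ are defined on $\R^n\times[0,T]$ and take values in $\R$, $\R^p$ and $\R^m$. A prime indicates transposition, and measurability refers to Lebesgue measure.

Continuous-time programming goes back to Bellman \cite{bellman}. Conditions of Karush-Kuhn-Tucker (KKT) type for inequality constraints were developed by Hanson and Mond \cite{hanson}, Reiland \cite{reiland}, and Brand\~ao, Rojas-Medar and Silva \cite{brandao}, among others. Monte and de Oliveira \cite[Theorem 4.1]{MO} treated both kinds of constraints. Under a full rank condition, they obtained first and second order conditions with essentially bounded multipliers. They turn the inequalities into equalities with squared slack variables, eliminate the equalities with the uniform implicit function theorem of de Pinho and Vinter \cite{pinho}, and differentiate the implicit function twice. A separate argument deals with the sign of the multipliers.

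The same authors later considered other constraint qualifications \cite{MFCQ,CRCQ}. With Moreira \cite{AKKT,AKKTreg}, they recently reached first order conditions through asymptotic KKT conditions, using Ekeland's principle, a nonsmooth maximum principle and weak compactness. Another possible route is to interchange maximization and integration \cite[Theorem 14.60]{RW}, quote the finite-dimensional first and second order theorems for almost every $t$, and then check that the multipliers are measurable and bounded. This leaves the work to measurable selection theory and to the finite-dimensional case of the theorem itself.

Here we prove the theorem of \cite{MO} directly. We use no implicit function theorem, measurable selection, theorem of the alternative or finite-dimensional multiplier rule, and we introduce no auxiliary optimization problem. One fixed point equation shows that $\phi$ cannot increase to first order along a direction that satisfies the linearized constraints. The multipliers are given by a formula, and each of the three KKT conditions follows by substituting one explicit direction. The same fixed point gives the second order condition.

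The ingredients are classical, and the contribution is the way they are combined. The fixed point equation is the correction scheme of Lyusternik \cite{lyusternik} and Graves \cite{graves}. Variations along which the active constraints are linear in the parameter are standard in finite dimensions \cite[Chapter 12]{NW}. For finitely many constraints, May \cite{may} finds the signs of the multipliers from vectors dual to the active gradients, as we do. Changing a solution only on the set where the change is an improvement is the idea behind the interchange theorem cited above. The multiplier formula and the eigenvalue bound in Proposition \ref{prop} come from \cite{MO}; we prove what we need about them.

Section 2 fixes the notation. Section 3 states the hypotheses and constructs the variations. Section 4 contains the theorem.

\section{Preliminaries}

Let $\Omega$ be the feasible set of (\ref{P}) and fix $\bar z\in\Omega$. A bar means evaluation at $(\bar z(t),t)$, as in $\bar\phi(t)$, $\nabla\bar h(t)$ and $\nabla^2\bar g_j(t)$. All derivatives are taken with respect to $z$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the essential supremum of either. The argument $t$ is often omitted.

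\begin{definition}
The function $\bar z\in\Omega$ is a local optimal solution of (\ref{P}) if $P(\bar z)$ is finite and there is $\delta>0$ such that $P(z)\le P(\bar z)$ whenever $z\in\Omega$, $\|z-\bar z\|_\infty\le\delta$ and $P(z)$ is finite.
\end{definition}

We collect the constraints in the map $c=(h,g)$, which has $q=p+m$ components. Its $q\times n$ Jacobian and its set of active indices are
\[
A(t)=\nabla\bar c(t),\qquad E(t)=\{i\mid \bar c_i(t)=0\}.
\]
Thus $E(t)$ contains $1,\ldots,p$ for a.e. $t$. Let $\Gamma$ be the cone of all $\gamma\in L_\infty([0,T];\R^n)$ such that, for a.e. $t$,
\[
(A\gamma)_i=0\quad\mbox{if } i\le p,\qquad (A\gamma)_i\ge0\quad\mbox{if } i>p \mbox{ and } i\in E(t).
\]
It contains the subspace
\[
\bar N=\{\gamma\in L_\infty([0,T];\R^n)\mid (A\gamma)_i=0 \mbox{ for all } i\in E(t),\mbox{ a.e. } t\}.
\]

\section{Variations under the full rank condition}

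The following hypotheses are in force from now on, for some $\epsilon>0$. They are (H1), (H5), (H6) and (H7) of \cite{MO}, together with the boundedness of $\bar g$ assumed in Theorem 4.1 there.
\begin{itemize}
\item[(A1)] $\phi$ is measurable in $t$ and of class $C^2$ in $z$, and $\nabla\bar\phi$ is essentially bounded.
\item[(A2)] $c$ is measurable in $t$ and, for a.e. $t$, of class $C^1$ in $z$ on the ball $\|z-\bar z(t)\|\le\epsilon$.
\item[(A3)] $A$ is essentially bounded, and there is an increasing function $\theta$, with $\theta(s)\downarrow0$ as $s\downarrow0$, such that for a.e. $t$ and all $z,\tilde z$ in that ball,
\[
\|\nabla c(\tilde z,t)-\nabla c(z,t)\|\le\theta(\|\tilde z-z\|).
\]
\item[(A4)] $\bar g$ is essentially bounded, and $\det(\Upsilon\Upsilon')\ge K$ a.e. for some $K>0$, where
\[
\Upsilon=\begin{bmatrix}\nabla\bar h&0\\ \nabla\bar g&\mathrm{diag}\{-2\sqrt{\bar g_j}\}_{j=1}^m\end{bmatrix}.
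\]
\end{itemize}

\begin{remark}\label{meas}
If $z$ is measurable and $\|z-\bar z\|_\infty<\epsilon$, then $\phi(z(t),t)$ and $c(z(t),t)$ are measurable: approximate $z$ pointwise by simple functions and use continuity. Their derivatives, when they exist a.e., are measurable as limits of difference quotients.
\end{remark}

The full rank condition provides a bounded matrix that is a right inverse of $A$ on the active rows.

\begin{proposition}\label{prop}
The $n\times q$ matrix $R=A'(\Upsilon\Upsilon')^{-1}$ is measurable and essentially bounded, and for a.e. $t$,
\begin{equation}\label{AR}
(ARb)_i=b_i\quad\mbox{for all } b\in\R^q,\ i\in E(t).
\end{equation}
\end{proposition}

\begin{proof}
Since $\bar h=0$, we have $G:=\Upsilon\Upsilon'=AA'+4\,\mathrm{diag}(\bar c)$. For a.e. $t$, the eigenvalues of $G$ lie in a fixed interval $[0,\Lambda]$ and their product is at least $K$. Each is therefore at least $K/\Lambda^{q-1}$, so the measurable matrices $G^{-1}$ and $R$ are essentially bounded. Finally, $ARb=b-4\,\mathrm{diag}(\bar c)\,G^{-1}b$, which gives (\ref{AR}).
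\end{proof}

The next lemma is the only place where optimality is used.

\begin{lemma}\label{lem}
Let $\bar z$ be a local optimal solution of (\ref{P}) and let $\gamma\in\Gamma$. There are functions $y_k$, defined for all large integers $k$, such that $\|ky_k-\gamma\|_\infty\to0$ and, for a.e. $t$ and all $k$ beyond an index depending on $t$,
\begin{align}
c_i(\bar z+y_k,t)&=(A\gamma)_i/k,\quad i\in E(t),\label{act}\\
\phi(\bar z+y_k,t)&\le\bar\phi(t).\label{dec}
\end{align}
Consequently,
\begin{equation}\label{key}
\nabla\bar\phi'(t)\gamma(t)\le0\quad\mbox{a.e. } t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
\textbf{STEP 1:} We construct $y_k$. Consider the Taylor remainder
\[
\rho(y,t)=c(\bar z(t)+y,t)-\bar c(t)-A(t)y,
\]
and put $a=\|\gamma\|_\infty+1$ and $\kappa_k=\|R\|_\infty\,\theta(a/k)$. Let $k$ be so large that $a/k<\epsilon$ and $a\kappa_k<1$. By (A3) and the mean value inequality, $\rho(\cdot,t)$ has Lipschitz constant $\theta(a/k)$ on $\|y\|\le a/k$. Hence the map
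\[
F_k(y)(t)=\gamma(t)/k-R(t)\rho(y(t),t),
\]
whose values are measurable by Remark \ref{meas}, has Lipschitz constant $\kappa_k<1$ on the closed ball $\|y\|_\infty\le a/k$ of $L_\infty([0,T];\R^n)$. As $F_k(0)=\gamma/k$, on this ball we have
\[
\|F_k(y)-\gamma/k\|_\infty\le a\kappa_k/k<1/k.
\]
So $F_k$ maps the ball into itself. By the contraction principle it has a fixed point $y_k$, and $\|ky_k-\gamma\|_\infty\le a\kappa_k\to0$. For $i\in E(t)$, the identity (\ref{AR}) gives (\ref{act}):
\[
c_i(\bar z+y_k,t)=\big(Ay_k+\rho(y_k,t)\big)_i=\big(Ay_k+AR\rho(y_k,t)\big)_i=(A\gamma)_i/k.
\]

\noindent\textbf{STEP 2:} We use $y_k$ only where it is a feasible improvement. Put $\Delta_k(t)=\phi(\bar z+y_k,t)-\bar\phi(t)$ and consider the measurable set
\[
D_k=\{t\mid h(\bar z+y_k,t)=0,\ \ g(\bar z+y_k,t)\ge0,\ \ 0<\Delta_k(t)\le1\}.
\]
The function equal to $\bar z+y_k$ on $D_k$ and to $\bar z$ elsewhere belongs to $\Omega$, lies within $a/k$ of $\bar z$, and has the finite objective value $P(\bar z)+\int_{D_k}\Delta_k\,dt$. By local optimality, there is $k_0$ such that $D_k$ is a null set for every $k\ge k_0$. Thus almost every $t$ lies outside $\bigcup_{k\ge k_0}D_k$.

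For almost every such $t$, the point $\bar z(t)+y_k(t)$ satisfies all the constraints once $k$ is large. The active ones hold by (\ref{act}) and $\gamma\in\Gamma$, and the inactive ones hold by continuity. Also $\Delta_k(t)\to0$. Since $t\notin D_k$, we must have $\Delta_k(t)\le0$ for large $k$, which is (\ref{dec}). Finally, $\nabla\bar\phi'(t)\gamma(t)=\lim_k k\Delta_k(t)\le0$.
\end{proof}

The following example, which is not needed for the proof, shows the purpose of Step 2.

\begin{example}
Take $n=T=1$, no equality constraints, $\phi=-z^2$, $g=z+t$ and $\bar z=0$. Then $\Upsilon\Upsilon'=1+4t$ and all the hypotheses hold. The constraint is inactive for $t>0$, so $\gamma=-1$ belongs to $\Gamma$, and $y_k=-1/k$. None of the functions $\bar z+y_k$ belongs to $\Omega$. At each fixed $t>0$, however, the constraint holds for $k\ge1/t$, and this is all that Step 2 requires.
\end{example}

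\section{KKT conditions of first and second order}

We now prove Theorem 4.1 of \cite{MO}, with the added pointwise conclusion (\ref{point}). The second order part involves the Hessians of $h$ and $g$, so we state explicitly that these maps are twice differentiable at $\bar z(t)$. This is tacit in the statement of \cite{MO}, whose proof takes them to be of class $C^2$.

\begin{theorem}
Let $\bar z$ be a local optimal solution of (\ref{P}) satisfying (A1)--(A4). Then there is $(u,v)\in L_\infty([0,T];\R^p\times\R^m)$ such that, for a.e. $t\in[0,T]$,
\begin{align}
&\nabla\bar\phi(t)+\sum_{i=1}^pu_i(t)\nabla\bar h_i(t)+\sum_{j=1}^mv_j(t)\nabla\bar g_j(t)=0,\label{stat}\\
&v_j(t)\ge0,\qquad v_j(t)\bar g_j(t)=0,\qquad j=1,\ldots,m.\label{comp}
\end{align}
Suppose that $h(\cdot,t)$ and $g(\cdot,t)$ are twice differentiable at $\bar z(t)$ for a.e. $t$, and put
\[
H(t)=\nabla^2\bar\phi(t)+\sum_{i=1}^pu_i(t)\nabla^2\bar h_i(t)+\sum_{j=1}^mv_j(t)\nabla^2\bar g_j(t).
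\]
Then every $\gamma\in\Gamma$ with $\nabla\bar\phi'\gamma=0$ a.e. satisfies
\begin{equation}\label{point}
\gamma'(t)H(t)\gamma(t)\le0\quad\mbox{a.e. } t\in[0,T].
\end{equation}
In particular,
\begin{equation}\label{int}
\int_0^T\gamma'(t)H(t)\gamma(t)\,dt\le0\quad\mbox{for all }\gamma\in\bar N.
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
(u,v)=\lambda=-R'\nabla\bar\phi.
\]
This function belongs to $L_\infty$ by (A1) and Proposition \ref{prop}.

\noindent\textbf{STEP 1:} The first order conditions follow by substituting three essentially bounded directions in (\ref{key}). Let $e_1,\ldots,e_q$ be the canonical basis of $\R^q$.
\begin{itemize}
\item[(i)] The left side of (\ref{stat}) is $\ell=\nabla\bar\phi+A'\lambda=(I_n-RA)'\nabla\bar\phi$. Take $\gamma=(I_n-RA)\ell$. By (\ref{AR}), the active components of $A\gamma=A\ell-AR(A\ell)$ vanish. So $\gamma\in\Gamma$, and $0\ge\nabla\bar\phi'\gamma=\|\ell\|^2$. This is (\ref{stat}).
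\item[(ii)] Take $\gamma=Re_{p+j}$. By (\ref{AR}), the active components of $A\gamma$ are those of $e_{p+j}$. So $\gamma\in\Gamma$, and $0\ge\nabla\bar\phi'\gamma=-v_j$.
\item[(iii)] Take $\gamma=-\bar g_jRe_{p+j}$. The active components of $A\gamma$ are those of $-\bar g_je_{p+j}$, and these vanish. So $\gamma\in\Gamma$, and $0\ge\nabla\bar\phi'\gamma=v_j\bar g_j$. Both factors are nonnegative, and (\ref{comp}) follows.
\end{itemize}

\noindent\textbf{STEP 2:} For the second order condition, let $\gamma\in\Gamma$ satisfy $\nabla\bar\phi'\gamma=0$ a.e., and take $y_k$ from Lemma \ref{lem}. Fix $t$ outside a null set and put $L(z)=\phi(z,t)+\lambda'(t)c(z,t)$. By (\ref{comp}), $\lambda_i=0$ for $i\notin E(t)$. Hence $\lambda'\bar c=0$, and for large $k$, (\ref{act}) and (\ref{stat}) give
\[
\lambda'c(\bar z+y_k,t)=\lambda'A\gamma/k=-\nabla\bar\phi'\gamma/k=0.
\]
Since $\nabla L(\bar z)=0$ and $ky_k\to\gamma$, Taylor's formula and (\ref{dec}) yield
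\[
\tfrac12\gamma'H\gamma=\lim_{k\to\infty}k^2\big[L(\bar z+y_k)-L(\bar z)\big]
=\lim_{k\to\infty}k^2\big[\phi(\bar z+y_k,t)-\bar\phi(t)\big]\le0.
\]
This is (\ref{point}).

If $\gamma\in\bar N$, then $\pm\gamma\in\Gamma$, so $\nabla\bar\phi'\gamma=0$ a.e. by (\ref{key}). The integrand in (\ref{int}) is therefore nonpositive a.e., and it is measurable by Remark \ref{meas}. This proves (\ref{int}).
\end{proof}

\begin{remark}
The hypotheses put no bound on the Hessians, so the integral in (\ref{int}) may equal $-\infty$. It is finite whenever $H$ is integrable. The proof needs no such bound, because it never differentiates $P$ or passes to a limit under an integral sign.
\end{remark}

\end{document}
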